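# HOW MUCH COOPERATION CAN A CURRICULUM GUARANTEE? STEERING, CONFLICT, AND THE FACTOR TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The compatibility margin of a curriculum is the least self-play error at which independently trained agents can fail together. Anonymous (2027) expressed this margin as a balanced partition of losses and approximated it within a factor two by a concave surrogate. That theorem requires two learners, one preferred convention, and paths that actions cannot influence. We improve both its scope and the resulting guarantee. The identity holds for any team size whenever each decision either has a dominant assignment or satisfies a recall condition. This includes history-dependent policies in arbitrary finite sources, with steering and conflicting rewards. We then replace the factor $1/2$ in curriculum design by $1-\delta$. For one-step tasks with a shared preference, where the earlier guarantee is tight, this takes polynomial time for any number of sources. For $M$ sequential sources with a common optimum and best margin $\Gamma^*$, it takes $M^{O(1/(\delta^2\Gamma^*))}$ margin evaluations. Without such restrictions, exceeding $1/n$ of the best margin for $n$ learners by any constant is NP-hard.

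## 1 INTRODUCTION

Agents trained separately can each be nearly optimal and yet make different mistakes. When they are placed on one team, those differences cause failures that self-play never showed (Hu et al., 2020). A teacher can prevent this by choosing training tasks on which the relevant mistakes are costly.

Consider two decisions, and suppose that a team is unacceptable only if its members disagree on both. One task charges $(.5,.5)$ for the two mistakes, and another charges $(.98,0)$. The first has the larger total loss. However, two learners can make one mistake each, so it protects only against training errors below $.5$. The second protects against errors below $.98$.

This example comes from Anonymous (2027, Proposition 11). Their main result, Theorem 2 there, computes the tolerable error $\Gamma$ by dividing a harmful set of mistakes between two learners as evenly as possible. It also shows that $\kappa/2\le\Gamma\le\kappa$, where $\kappa$ is the cost of the cheapest undivided harmful set. Maximizing $\kappa$ is a linear program, the *path LP*, which secures half the best margin.

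Two questions remain. The first concerns scope: the proof excludes actions that change later observations, and sequential tasks that prefer different conventions. The second concerns the factor two. The example shows that the path LP can lose this factor, but leaves open whether an efficient teacher must lose it.

**Results and scope.** Theorem 2 below contains the earlier identity and its one-step conflicting version, and extends them to steering and sequential conflict. Theorems 5 and 7 remove the factor two. Theorem 9 shows that it cannot be removed in polynomial time on all instances unless P = NP. The ratios in the table are for two learners.

| Question | Anonymous (2027) | This paper |
|---|---|---|
| Exact balanced identity | Invariant paths or one-step conflict; two learners | Also steering and sequential conflict under recall; $n$ learners |
| One-step tasks, shared preference | Ratio $1/2$ | Ratio $1-\delta$ in polynomial time |
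| Fixed number of conflicting one-step sources | Exact optimum if every single disagreement is harmful | Ratio $1-\delta$ in polynomial time at every tolerance |
| All invariant protocols | Ratio $1/2$ | Ratio $1-\delta$ with $M^{O(1/(\delta^2\Gamma^*))}$ evaluations |
| Limit of the ratio $1/2$ | Tight for the path LP | Tight for polynomial algorithms, unless P = NP |

Some condition on the decisions is necessary, since one exceptional decision can make the identity wrong by an arbitrary factor. All algorithms assume a known model. Their exponents are large, and we report no experiments.

## 2 RELATED WORK

Zero-shot coordination has been approached through symmetry and through variation of the training environment (Hu et al., 2020; Jha et al., 2025). The margin, the balanced formula, and the idea of deleting shared errors are due to Anonymous (2027). Our extension repairs a mistake together with all decisions that follow it. On history trees, the resulting costs are the advantage gaps familiar from the performance difference lemma (Kakade & Langford, 2002).

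Curriculum design is a form of mixture selection. Sampling a sparse mixture (Lipton et al., 2003; Cheng et al., 2015) would give an exponent proportional to the logarithm of the number of policies. Theorem 7 avoids this dependence by combining multiplicative weights (Arora et al., 2012) with guessing an unknown label at each step, as in clustering by coresets (Bădoiu et al., 2002). Karnin et al. (2011) obtain a margin-dependent running time for the related furthest hyperplane problem.

The one-step scheme uses the large/small distinction from scheduling and rounding from knapsack (Graham, 1966; Hochbaum & Shmoys, 1987; Ibarra & Kim, 1975). Chen et al. (2022) guess a few key items per class for knapsack interdiction, and we use a similar device. Their leader deletes items and their guarantee approximates profit. Here the teacher chooses all item sizes from a polytope, and the profit threshold must be respected exactly. The additional difficulty is to determine which items are large.

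Vertex cover in $n$-uniform hypergraphs can be encoded as curriculum design for $n$ learners. The threshold in Theorem 9(a) can therefore also be obtained from Karthik & Minzer (2026) for $n\ge4$, and from the preprint OpenAI (2026) for $n=2$. Our proof uses only classical Label Cover and includes $n=3$. It averages over several scales, a familiar device in hardness proofs (Håstad, 2001).

## 3 THE GUARANTEE A TEACHER NEEDS

There are $d$ observable *nodes*, each with a finite set of at least two assignments. A *convention* $b$ selects an assignment at every node, and $\Pi$ is the class of all conventions.

An *environment* is a finitely supported distribution over finite decision trees. Internal vertices carry node labels, outgoing edges correspond to assignments, and leaves carry returns in $[0,1]$. A label may occur many times. A convention selects a root-to-leaf path, whose sequence of labels is an *execution*. Assignments may thus influence later nodes and rewards arbitrarily.

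There are $M\ge2$ source environments with expected self-play returns $S_e(b)$. For a curriculum $\mu$ in the simplex $\Delta_M$, put

$$S_\mu(b)=\sum_e\mu_eS_e(b),\qquad g_\mu(b)=\max_{b'\in\Pi}S_\mu(b')-S_\mu(b).$$

A team $(b^1,\dots,b^n)$, with $n\ge2$, is evaluated in a target environment. It follows the sampled tree while all members agree, and it fails exactly when they disagree at a visited node. Fix $0\le\varepsilon<1$. The team is *bad* if its failure probability exceeds $\varepsilon$.

**Definition 1 (Margin).**

$$\Gamma(\mu)=\min_{(b^1,\dots,b^n)\text{ bad}}\ \max_i g_\mu(b^i),\qquad \Gamma^*=\max_{\mu\in\Delta_M}\Gamma(\mu).$$

An empty minimum is $+\infty$. No team of $\eta$-optimal learners is bad precisely when $\eta<\Gamma(\mu)$.

**Invariant protocols.** In the model of Anonymous (2027), assignments are binary and each environment samples a path $\omega$ independently of them. All sources prefer one convention $\theta$, and

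$$S_e(b)=\mathbb E_\omega\prod_{j:\,b_j\ne\theta_j}r_{ej}(\omega).\tag{1}$$

Here $r_{ej}(\omega)\in[0,1]$, and $r_{ej}(\omega)=1$ if $\omega$ does not visit $j$.

## 4 BALANCED EXPOSURE: A GENERAL IDENTITY AND ITS BOUNDARY

### 4.1 Dominant and anchored nodes

A *precedence order* is a strict partial order on nodes with the following property. If $j\prec k$, every source or target execution containing $k$ contains $j$ before the first occurrence of $k$. The empty order always qualifies.

Fix such an order and a curriculum $\mu$.

- A node is *dominant* if it has an assignment such that switching any convention to that assignment never lowers $S_\mu$.
- A node is *anchored* if it is comparable with every other node that shares a source execution with it.

Anchoring places no restriction on rewards. An anchored node may steer the path, and different sources may prefer different assignments there.

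Suppose every node is dominant or anchored. Choose a maximizer $\theta$ of $S_\mu$ that uses a dominant assignment at each unanchored node. One is obtained from any maximizer by switching those nodes in turn. Let $E_b=\{j:b_j\ne\theta_j\}$, and let $\operatorname{Min}E$ denote the minimal elements of $E$. For antichains $U$ and $V$, define

$$F(V)=\min\{g_\mu(b):\operatorname{Min}E_b=V\},\qquad h(U)=\mathbb P(\text{the target execution of }\theta\text{ meets }U).$$

Thus $F(V)$ is the least cost of a convention whose earliest mistakes are $V$. An antichain is *harmful* if $h(U)>\varepsilon$. Put $\kappa(\mu)=\min_{U\text{ harmful}}F(U)$. Throughout, partitions may have empty parts.

**Theorem 2 (Balanced exposure with steering and conflict).** *If every node is dominant or anchored, then for every target and every $n\ge2$,*

$$\Gamma(\mu)=\min_{U\text{ harmful}}\ \min_{U=V_1\sqcup\dots\sqcup V_n}\ \max_iF(V_i).\tag{2}$$

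*If every node is anchored, then $F(V)=\sum_{j\in V}F(\{j\})$. In that case, and also for invariant sources with the empty order,*

$$\kappa(\mu)/n\le\Gamma(\mu)\le\kappa(\mu).\tag{3}$$

Each earliest mistake of a bad team is assigned to one member who makes it. The members' remaining earliest mistakes are then repaired. At a dominant node, one assignment is changed. At an anchored node, the whole continuation is restored to $\theta$. Neither repair increases a gap. The full proof is in Appendix A.

### 4.2 Special cases; one exceptional node

For invariant sources, every node is dominant. Taking the empty order and $n=2$ recovers Theorem 2 of Anonymous (2027), now also for targets that steer. For one-step sources, every node is anchored, which recovers the balanced formula in their Theorem 4.

In a *history protocol*, a node records all observations so far and all earlier assignments. Order the nodes by the proper-prefix relation. Every execution is then a chain, so every node is anchored.

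**Corollary 3 (History-dependent conventions).** *In every history protocol, (2) and (3) hold with additive costs. Sources may have hidden states, different action-dependent dynamics, and conflicting rewards.*

The next example adapts the three-node counterexample of Anonymous (2027).

**Proposition 4 (One exception suffices).** *For each $0<\beta<1$, there is an instance with exactly one node that is neither dominant nor anchored, in which $\Gamma=\beta$ and the right side of (2) equals $1$.*

*Proof.* One source visits binary nodes $0,1,2$ in order. It pays $1$ for $000$, pays $1-\beta$ for $100$, $110$, and $101$, and otherwise pays zero. The target visits only node $1$ or only node $2$, with equal probability, and $\varepsilon=.6$. The only precedence order is empty. Nodes $1$ and $2$ are dominant, while node $0$ is neither dominant nor anchored.

A team using $110$ and $101$ is bad, and every convention other than $000$ has gap at least $\beta$. Hence $\Gamma=\beta$. A harmful set contains both $1$ and $2$. The parts containing them cost less than $1$ only if they are $\{0,1\}$ and $\{0,2\}$, which overlap. □

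## 5 HOW MUCH OF THE BEST MARGIN CAN A TEACHER REACH?

From now on, $n$ is fixed, all data are rational, and a bad team exists. For invariant protocols, (3) shows that the path LP secures $\Gamma^*/n$.

### 5.1 One-step tasks

Suppose the target visits one node, drawn from $q$. For $a\in\mathbb R_{\ge0}^d$, write $a(V)=\sum_{j\in V}a_j$ and define

$$G(a)=\min_{U:\,q(U)>\varepsilon}\ \min_{U=V_1\sqcup\dots\sqcup V_n}\ \max_i a(V_i).\tag{4}$$

Let a binary one-step source $e$ lose $w_{ej}$ in expectation from a wrong assignment at $j$. If the sources share a preference, then $\Gamma(\mu)=G(\sum_e\mu_ew_e)$. The function $G$ is not concave.

**Theorem 5 (Polynomial approximation scheme).** *Let $Q\subseteq\mathbb R_{\ge0}^d$ be the linear image of a nonempty rational polytope given by inequalities. For $0<\delta<1$, a deterministic algorithm finds $x\in Q$, together with a preimage, such that*

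$$G(x)\ge(1-\delta)\max_QG.$$

*Its running time is $(d+1)^{O(\delta^{-3})}$ times a polynomial in the input length. The tolerance $\varepsilon$ is not relaxed.*

The path LP treats every loss as divisible among learners. This is nearly correct for small losses, so it would suffice to know the large losses at an optimum. There are exponentially many possibilities.

To reduce their number, scan the nodes in decreasing target probability. As long as no feasible vector puts much weight on the small nodes already seen, all candidate patterns differ in boundedly many positions and can be listed. Once some feasible vector does put much weight there, mix a little of it into the optimum. Every cheap set must then omit many of those small nodes. The omitted nodes can replace any later large ones, so the rest of the pattern is not needed. Appendix B makes this precise.

**Corollary 6 (Polynomial curriculum design).** *For any one-visit target, any $\varepsilon$, and fixed $\delta>0$, the following margins are attainable in polynomial time.*

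*(a) $(1-\delta)\Gamma^*$, for any number of binary one-step sources with a shared preference.*

*(b) $(1-\delta)\Gamma^*$, for a fixed number of conflicting binary one-step sources.*

*(c) $(1-\delta)\Gamma^*/\min(k,H)$, for invariant sources of horizon $H$ with computed singleton losses. Here $k$ is the largest size of an inclusion-minimal harmful set.*

For comparison with (c), the polynomial guarantee in Anonymous (2027, Appendices C.2–C.3) approaches $\Gamma^*/(2\min(k,H))$ and requires uniform $q$.

### 5.2 Sequential tasks

A *$\rho$-oracle* takes $\mu$ and returns a bad team with largest gap at most $\rho\Gamma(\mu)$, together with its members' gaps in each source. For invariant protocols, enumerating the $(n+1)^d$ choices in (2) gives an exact oracle.

**Theorem 7 (Near-optimal design from margin evaluations).** *Let $0<\delta\le1/2$.*

*(a) Suppose one convention is optimal in every source and $\Gamma^*>0$. A curriculum with $\Gamma(\mu)\ge(1-\delta)\Gamma^*/\rho$ can be found with at most*

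$$n\,M^{4\ln n/(\delta^2\Gamma^*)}$$

*calls to a $\rho$-oracle, without knowing $\Gamma^*$.*

*(b) For arbitrary sources, a curriculum with $\Gamma(\mu)\ge\Gamma^*-2\delta$ can be found with $|\Pi|\,M^{O(1/\delta^2)}$ exact calls.*

An optimal curriculum charges at least $\Gamma^*$ to some member of every bad team. The algorithm branches on which member this is and increases the weights of the sources that penalize it. The number of calls in (a) does not otherwise depend on the horizon, the number of nodes, or the number of conventions. The proof, in Appendix C, allows any fixed family of bad teams and so also accommodates a competence floor.

For history protocols, the additive costs in Theorem 2 supply an efficient oracle.

**Corollary 8 (Design with steering).** *Consider a history protocol whose weighted trees are listed explicitly. Its margin can be evaluated within a factor $1+\delta$ in time polynomial in the input length and $1/\delta$, even under conflict. If the sources share an optimum and $\Gamma^*>0$, a $(1-\delta)$-optimal curriculum can be found in $M^{O(1/(\delta^2\Gamma^*))}$ times polynomial time.*

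### 5.3 Computational limits

**Theorem 9 (Limits of both schemes).** *Fix $n\ge2$.*

*(a) For every fixed $0<\delta<1-1/n$, finding a curriculum with margin at least $(1/n+\delta)\Gamma^*$ is NP-hard. This holds for invariant protocols with one-step sources and a Markov target, on instances where both $\Gamma(\mu)$ and the path LP can be computed exactly in polynomial time.*

*(b) Unless P = NP, the guarantee of Corollary 6(a) cannot be attained in time polynomial in both the input length and $1/\delta$.*

On the instances in (a), the approximation threshold is exactly $1/n$. Hence, unless P = NP, Corollary 6(a) does not extend to arbitrary sequential targets. The reduction uses inverse-polynomial margins, so it also rules out a version of Theorem 7(a) with running time polynomial in $1/\Gamma^*$. Both proofs are in Appendix D.

## 6 CONCLUSION

The balanced identity rests on the ability to repair an earliest mistake at no cost. Dominance and recall both provide such a repair, and recall permits steering and conflict. The factor two can be removed for one-step tasks with a shared preference. Given margin evaluations, it can also be removed efficiently for sequential sources with a common optimum and a margin bounded away from zero. We leave open whether history protocols with a common optimum admit a polynomial approximation scheme when the margin is arbitrarily small.

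## REFERENCES

Anonymous. Which environments teach cooperation? Guarantees, feedback, and competence. Under review at ICLR, 2027.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.

L. Chen, X. Wu, and G. Zhang. Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106, 2022.

Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng. Mixture selection, mechanism design, and signaling. arXiv:1508.03679, 2015.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

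R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45:1563–1581, 1966.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34(1):144–162, 1987.

H. Hu, A. Lerer, A. Peysakhovich, and J. Foerster. Other-Play for zero-shot coordination. In *ICML*, 2020.

O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

K. Jha, W. Carvalho, Y. Liang, S. S. Du, M. Kleiman-Weiner, and N. Jaques. Cross-environment cooperation enables zero-shot multi-agent coordination. In *ICML*, 2025.

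D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.

Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM EC*, 2003.

OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

## A PROOF OF THE BALANCED IDENTITY

Write $g=g_\mu$. Let ${\uparrow}j=\{k:j\preceq k\}$ and ${\uparrow}V=\bigcup_{j\in V}{\uparrow}j$. For an antichain $V$, the condition $\operatorname{Min}E_b=V$ means $V\subseteq E_b\subseteq{\uparrow}V$.

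### A.1 Exchange and repair

**Lemma 10 (Exchange).** *Let $j$ be anchored, and let $b$ agree with $\theta$ at all predecessors of $j$. Let $b'$ equal $\theta$ on ${\uparrow}j$ and $b$ elsewhere. Let $b''$ equal $b$ on ${\uparrow}j$ and $\theta$ elsewhere. Then $g(b)=g(b')+g(b'')$.*

*Proof.* Write $S_\mu=S^-+S^+$, where $S^+$ is the contribution of executions containing $j$. No node of ${\uparrow}j$ occurs before $j$. Assignments on ${\uparrow}j$ therefore affect neither whether $j$ is reached nor the return when it is not. This gives

$$S^-(b)=S^-(b'),\qquad S^-(\theta)=S^-(b'').$$

By anchoring, a source execution containing $j$ uses only predecessors of $j$ and nodes of ${\uparrow}j$. If two conventions agree on these nodes and one reaches $j$ in a source tree, the other follows the same path. Hence

$$S^+(b)=S^+(b''),\qquad S^+(\theta)=S^+(b').$$

Adding gives $S_\mu(b)+S_\mu(\theta)=S_\mu(b')+S_\mu(b'')$, which is the claim. □

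**Lemma 11 (Repair).** *If $V\subseteq\operatorname{Min}E_b$, then $F(V)\le g(b)$.*

*Proof.* Suppose $j\in\operatorname{Min}E_b\setminus V$. If $j$ is anchored, replace $b$ by $b'$ from Lemma 10. The gap does not increase, because $g(b'')\ge0$. Otherwise $\theta_j$ is a dominant assignment, and setting $b_j=\theta_j$ does not increase the gap.

Either step shrinks the error set and changes only nodes of ${\uparrow}j$. That set is disjoint from $V$, so the nodes of $V$ remain minimal errors. Repeat until $\operatorname{Min}E_b=V$. □

### A.2 Proof of Theorem 2

**Lower bound in (2).** Take a bad team, and put $E=\bigcup_iE_{b^i}$ and $U=\operatorname{Min}E$. If a target execution of $\theta$ avoids $U$, then by precedence it avoids $E$. In that tree all members follow $\theta$ and never disagree. The failure probability is thus at most $h(U)$, so $U$ is harmful.

Assign each $u\in U$ to one member who errs at $u$. This gives a partition with $V_i\subseteq\operatorname{Min}E_{b^i}$. Lemma 11 yields $\max_iF(V_i)\le\max_ig(b^i)$.

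**Upper bound in (2).** Take a partition of a harmful antichain $U$, and let $b^i$ attain $F(V_i)$. Consider a target tree in which the execution of $\theta$ first meets $U$ at $u$. Earlier nodes lie outside ${\uparrow}U$, so the team reaches $u$.

The member whose part contains $u$ departs from $\theta_u$. Every other member $i$ plays $\theta_u$, because $U$ is an antichain and hence $u\notin{\uparrow}V_i$. The team therefore fails with probability at least $h(U)>\varepsilon$, and its largest gap is $\max_iF(V_i)$.

**Additivity.** Suppose all nodes are anchored. Let $V$ be an antichain, $j\in V$, and $W=V\setminus\{j\}$. Apply Lemma 10 to a convention attaining $F(V)$. The resulting $b'$ and $b''$ have minimal error sets $W$ and $\{j\}$. Thus $F(V)\ge F(W)+F(\{j\})$.

Conversely, let $b'$ and $b''$ attain $F(W)$ and $F(\{j\})$. No node of ${\uparrow}j\cap{\uparrow}W$ occurs in a source execution, since that execution would contain $j$ and an incomparable member of $W$. Resetting these nodes in $b'$ changes neither its gap nor its minimal errors. We may therefore assume $b'=\theta$ on ${\uparrow}j$.

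Let $b$ equal $b''$ on ${\uparrow}j$ and $b'$ elsewhere. Then $\operatorname{Min}E_b=V$, and Lemma 10 gives $g(b)=F(W)+F(\{j\})$. Induction on $|V|$ proves additivity.

**The bounds (3).** Since $F(\varnothing)=0$, placing all of $U$ in one part gives $\Gamma\le\kappa$. In both stated cases, $F(U)\le\sum_iF(V_i)$ for every partition. This follows from additivity in the anchored case, and from (1) and the union bound in the invariant case. Hence $\max_iF(V_i)\ge F(U)/n$. □

## B THE ONE-STEP APPROXIMATION SCHEME

We prove the ratio $1-5\delta$ when $1/\delta\ge6$ is an integer. Rescaling $\delta$ gives Theorem 5. Order the nodes so that $q_1\ge\dots\ge q_d$, and put

$$K=n/\delta,\qquad T=1-2\delta.$$

The function $G$ is monotone and positively homogeneous. For a trial value $t>0$, define the polytope

$$P=\{a\in[0,1]^d:ta\le x\text{ for some }x\in Q\}.$$

If $x\in Q$ has $G(x)\ge t$, then $a^*_j=\min(1,x_j/t)$ defines a point of $P$ with $G(a^*)\ge1$. Indeed, $x(V)\ge t$ implies $a^*(V)\ge1$.

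For $z\in[0,1]^d$, call $U$ *$z$-packable* if it has a partition into $n$ parts, each of $z$-weight at most $T$. Consider the linear system

$$a\in P,\qquad a\ge(1-\delta)z,\qquad a(U)\ge(1-\delta)nT\quad\text{for all harmful }z\text{-packable }U.\tag{5}$$

We construct a polynomial list of vectors $z$, one of which makes (5) feasible whenever $t\le\max_QG$.

### B.1 Listing the patterns of small losses

Let $w(X)=\max_{a\in P}a(X)$. This function is monotone, and adding one node raises it by at most $1$. For $0\le m\le d$, call $X\subseteq[m]$ *$m$-admissible* if

1. $w(X)\le2K+1$, and
2. some $a\in P$ has $a_j\ge\delta$ for all $j\in[m]\setminus X$.

**Lemma 12.** *All admissible pairs $(m,X)$ can be listed using $(d+1)^{O(K/\delta)}$ linear programs.*

*Proof.* Let $X$ and $X'$ be $m$-admissible, and let $a'$ witness condition 2 for $X'$. Then

$$\delta|X\setminus X'|\le a'(X)\le2K+1.$$

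By symmetry, $|X\triangle X'|\le2(2K+1)/\delta$. There are thus at most $(d+1)^{2(2K+1)/\delta}$ admissible sets for each $m$.

If $X$ is $m$-admissible, then $X\cap[m-1]$ is $(m-1)$-admissible. Start from $(0,\varnothing)$ and test both extensions of every retained set. Each test takes two linear programs. □

### B.2 Listing the lower bounds

Let $C=\{\delta,\delta+\delta^2,\dots,1\}$. For each admissible $(m,X)$, enumerate all families $(R_r)_{r\in C}$ of disjoint subsets of $[m]\setminus X$ with $|R_r|\le K$. Their members are called *representatives*. Define $z$ as follows.

- If $j\in X$ or $j>m$, set $z_j=0$.
- If $j\in R_r$, set $z_j=r$.
- For any other $j$, let $z_j$ be the least $r$ such that $|R_r|=K$ and every member of $R_r$ has index below $j$. Discard the family if there is no such $r$.

Since $|C|\le\delta^{-2}$, the list has $(d+1)^{O(n/\delta^3)}$ entries.

**Lemma 13.** *If some $a^*\in P$ has $G(a^*)\ge1$, then (5) is feasible for a listed $z$.*

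*Proof.* Call $j$ *small* if $a^*_j<\delta$, and *large* otherwise. Let $\Lambda$ be the set of small nodes. Let $m$ be the first index with $w(\Lambda\cap[m])\ge2K$, or let $m=d$ if there is none. Then $X=\Lambda\cap[m]$ has $w(X)\le2K+1$, and $a^*$ witnesses condition 2. So $X$ is $m$-admissible.

Give each $j\in[m]\setminus X$ the class $r_j=\delta^2\lfloor a^*_j/\delta^2\rfloor\in C$. It satisfies

$$r_j\le a^*_j\le(1+\delta)r_j.\tag{6}$$

Let $R_r$ consist of the first $K$ nodes of class $r$, or all of them if there are fewer. A nonrepresentative in $[m]\setminus X$ comes after $K$ representatives of its own class. This family is therefore retained, and its vector satisfies $z\le a^*$.

Choose $a'\in P$ with $a'(X)=w(X)$, and set

$$a=(1-\delta)a^*+\delta a'.$$

Then $a\in P$ and $a\ge(1-\delta)z$. Suppose that a harmful $z$-packable set $U$ has $a(U)<(1-\delta)nT$. It follows that

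$$a^*(U)<nT,\qquad a'(U)<K.$$

In particular, $U$ contains fewer than $K$ large nodes. We modify $U$ in two steps.

*Step 1: large nodes after $m$.* If $m=d$, there are none. Otherwise $a'(X)\ge2K$, so

$$|X\setminus U|\ge a'(X\setminus U)>K.$$

Replace the large nodes of $U$ with index above $m$ by distinct nodes of $X\setminus U$. Each replacement has a smaller index and a smaller $a^*$-weight. Both nodes in each exchange have $z$-weight zero.

*Step 2: the other large nonrepresentatives.* Replace each remaining large nonrepresentative $j$ by a distinct member of $R_{z_j}\setminus U$. There are enough, because each such $R_r$ has $K$ members and $U$ has fewer than $K$ large nodes in total. The replacement has a smaller index and the same $z$-weight. By (6), its $a^*$-weight is at most $(1+\delta)z_j\le(1+\delta)a^*_j$.

Call the resulting set $U'$. It is harmful because $q$ is nonincreasing. It is $z$-packable, all its large nodes are representatives, and $a^*(U')<(1+\delta)nT$.

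By packability and (6), the large nodes of $U'$ can be divided into $n$ parts of $a^*$-weight at most $(1+\delta)T$. Add the small nodes one at a time, each to a currently lightest part. That part has weight at most $a^*(U')/n<(1+\delta)T$ before the addition. Every final part therefore has weight at most

$$(1+\delta)T+\delta=1-2\delta^2<1.$$

This contradicts $G(a^*)\ge1$. Hence $a$ satisfies (5). □

### B.3 Proof of Theorem 5

**Approximate separation.** Fix a listed $z$, and put $B=(1-\delta)nT$. The first two conditions of (5) are explicit inequalities in $a$ and the variables describing $Q$. Suppose a candidate satisfies them. Round each $a_j$ up to a multiple of $\delta B/d$, obtaining $\bar a$.

Every positive coordinate of $z$ is at least $\delta$, so a packable set contains at most $K$ nodes of $\operatorname{supp}z$. Packability depends only on those nodes. Enumerate the packable subsets $Y$ of $\operatorname{supp}z$. For each, use the knapsack dynamic program to maximize $q(U)$ subject to

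$$U\cap\operatorname{supp}z=Y,\qquad\bar a(U)<B.$$

There are at most $d/\delta$ relevant rounded totals. If a harmful $U$ is found, its constraint in (5) is violated. Otherwise every harmful packable $U$ satisfies

$$a(U)\ge\bar a(U)-\delta B\ge(1-\delta)^2nT,\tag{7}$$

and we accept $a$.

Given a separation oracle, the ellipsoid method decides feasibility of a rational polytope in time polynomial in its dimension and the encoding length of one inequality (Grötschel et al., 1988, Chapter 6). Run it with this procedure and stop at the first acceptance. All returned cuts are valid for (5). Thus a point is accepted whenever (5) is feasible.

**Quality of an accepted point.** Take any partition of a harmful set $U$. If $U$ is packable, (7) gives a part of $a$-weight at least $(1-\delta)^2T$. Otherwise some part has $z$-weight above $T$, and hence $a$-weight above $(1-\delta)T$. The associated $x\in Q$, which satisfies $x\ge ta$, therefore has

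$$G(x)\ge(1-\delta)^2(1-2\delta)t.$$

**Choosing $t$.** Let $\bar x$ be the average of $d$ points of $Q$, one maximizing each coordinate. Then $x\le d\bar x$ for all $x\in Q$. Let $\beta$ be the least number for which $\{j:\bar x_j\le\beta\}$ is harmful. We have $\beta\le G(\bar x)\le d\beta$, so

$$\beta\le\max_QG\le d^2\beta.$$

If $\beta=0$, every point is optimal. Otherwise try all values $t=\beta(1+\delta)^i\le d^2\beta$ with integer $i\ge0$. Return a point accepted at the largest successful value. By Lemma 13, that value is at least $\max_QG/(1+\delta)$. The resulting ratio is at least

$$\frac{(1-\delta)^2(1-2\delta)}{1+\delta}\ge1-5\delta.$$

For fixed $n$, the enumerations contribute a factor $(d+1)^{O(\delta^{-3})}$ to the running time. □

### B.4 Proof of Corollary 6

For (a), apply Theorem 5 to $Q=\{\sum_e\mu_ew_e:\mu\in\Delta_M\}$.

For (b), let source $e$ prefer $\theta_e\in\{0,1\}^d$. The cost of a mistake at $j$ is $|s_j(\mu)|$, where $s_j(\mu)=\sum_e\mu_ew_{ej}(2\theta_{ej}-1)$. The hyperplanes $s_j=0$, omitting identically zero scores, divide the simplex into $O(d^{M-1})$ full-dimensional cells. For fixed $M$ these can be listed in polynomial time, as in Anonymous (2027, Appendix A.4). On each closed cell, $\mu\mapsto|s(\mu)|$ is linear. Run the algorithm on every cell and keep the largest successful trial value. If every cell has $\beta=0$, return any curriculum.

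For (c), put $a_j(\mu)=F(\{j\})$, which is linear in $\mu$. On a fixed path, the loss $1-\prod_{j\in V}r_{ej}$ lies between the largest singleton loss and the sum of the singleton losses. At most $\min(|V|,H)$ of these are nonzero. Taking expectations gives the comparison used by Anonymous (2027, Appendix C.3):

$$F(V)\le a(V)\le\min(|V|,H)F(V).$$

Both costs are monotone, so only inclusion-minimal harmful sets matter. Hence $\Gamma(\mu)\le G(a(\mu))\le\min(k,H)\Gamma(\mu)$. Apply Theorem 5 to the vectors $a(\mu)$. □

## C SEQUENTIAL CURRICULUM DESIGN

### C.1 A branching lemma

Let $\mathcal B$ be a nonempty finite family of $n$-tuples of vectors in $[0,1]^M$. Put

$$\Phi(\mu)=\min_{(x^1,\dots,x^n)\in\mathcal B}\max_i\langle\mu,x^i\rangle,\qquad\Phi^*=\max_\mu\Phi(\mu).$$

Build a search tree whose root has weights $u_e=1$. At each vertex, normalize $u$ to a curriculum $\mu$ and obtain any tuple of $\mathcal B$. Record the value $\max_i\langle\mu,x^i\rangle$. Create $n$ children, giving child $i$ the weights $u_e(1+\delta x^i_e)$.

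**Lemma 14.** *The largest value $v_L$ recorded in the first $L$ levels satisfies*

$$v_L\ge(1-\delta/2)\Phi^*-\frac{\ln M}{\delta L}.\tag{8}$$

*Proof.* Let $\mu^*$ maximize $\Phi$. Every tuple has a member with $\langle\mu^*,x^i\rangle\ge\Phi^*$. Follow the corresponding children for $L$ steps, and let $u$ be the final weights. Each step multiplies the total weight by at most $1+\delta v_L$. Thus

$$\ln\sum_eu_e\le\ln M+\delta Lv_L.$$

For $x\in[0,1]$, concavity gives $\ln(1+\delta x)\ge x\ln(1+\delta)\ge x(\delta-\delta^2/2)$. Therefore

$$\ln\sum_eu_e\ge\sum_e\mu_e^*\ln u_e\ge L\Phi^*(\delta-\delta^2/2).$$

Comparing the two bounds proves (8). □

### C.2 Proof of Theorem 7

For (a), let $\theta$ be the common optimum. Represent $b$ by the vector $x_e(b)=S_e(\theta)-S_e(b)\in[0,1]$, and let $\mathcal B$ correspond to the bad teams. Then $\Phi=\Gamma$.

Explore the search tree level by level using the oracle. Stop at the first $L$ with $\delta^2Lv_L\ge2\ln M$. At that point, (8) gives

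$$(1+\delta/2)v_L\ge(1-\delta/2)\Gamma^*,$$

so $v_L\ge(1-\delta)\Gamma^*$. The curriculum at which $v_L$ was recorded has margin at least $v_L/\rho$.

For $L=\lceil4\ln M/(\delta^2\Gamma^*)\rceil$, inequality (8) gives $v_L\ge\Gamma^*/2$. The stopping rule is therefore met by this level. At most $n^L\le nM^{4\ln n/(\delta^2\Gamma^*)}$ vertices have been queried.

For (b), repeat the search for every reference $r\in\Pi$, using

$$x_e(b)=\tfrac12\bigl(1+S_e(r)-S_e(b)\bigr)\in[0,1].$$

The corresponding objective is $\Phi_r(\mu)=\frac12(1+\Gamma(\mu)-g_\mu(r))$, and an exact margin oracle also attains $\Phi_r(\mu)$. Explore $L=\lceil4\ln M/\delta^2\rceil$ levels, and return the queried curriculum with the largest margin.

If $r$ is optimal under a margin-maximizing curriculum, then $(1+\Gamma^*)/2\le\Phi_r^*\le1$. By (8), some queried $\mu$ satisfies

$$\frac{1+\Gamma(\mu)}2\ge\Phi_r(\mu)\ge\frac{1+\Gamma^*}2-\frac{3\delta}4.$$

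Hence $\Gamma(\mu)\ge\Gamma^*-2\delta$. □

### C.3 Proof of Corollary 8

For a history $j$ and assignment $\alpha$, consider the source leaves immediately following $(j,\alpha)$. Let $c(j,\alpha)$ be the sum of their returns, weighted by source weight and tree probability. Compute backwards

$$J(j,\alpha)=c(j,\alpha)+\sum_{k\text{ immediately extending }(j,\alpha)}\max_{\alpha'}J(k,\alpha').$$

Choosing a maximizing $\theta_j$ at every history gives an optimal convention. If the assignments recorded in $j$ agree with $\theta$, then

$$F(\{j\})=J(j,\theta_j)-\max_{\alpha\ne\theta_j}J(j,\alpha).$$

All other histories have $h(\{j\})=0$ and can be omitted. The function $h$ is additive on antichains because executions are chains. The function $F$ is additive by Theorem 2.

Formula (2) is now a tree knapsack problem with $n$ budgets (cf. Johnson & Niemi, 1983). Given $t>0$, round singleton costs up to multiples of $\delta t/d$. For each subtree and each vector of $n$ rounded loads at most $(1+\delta)t$, store the largest $h$-mass of an antichain partitioned with those loads.

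An antichain either consists of the subtree's root, assigned to one learner, or is a union of antichains in the child subtrees. Combine child tables one at a time by adding loads and masses, and combine the roots of the forest in the same way. Each table has $O((d/\delta)^n)$ entries. If $\Gamma(\mu)\le t$, this finds a harmful partition with true loads at most $(1+\delta)t$.

To detect $\Gamma(\mu)=0$, maximize the mass of an antichain of zero-cost nodes by the same recursion. Otherwise $\Gamma(\mu)$ lies between the least positive singleton cost and $1$. Increasing $t$ from that cost by factors of $1+\delta$ takes polynomially many trials. The first partition found has largest load at most $(1+\delta)^2\Gamma(\mu)$.

Let member $i$ use the best assignment other than $\theta_j$ at each $j\in V_i$, and use $\theta$ elsewhere. This realizes the partition as a bad team and gives a $(1+\delta)^2$-oracle. Apply Theorem 7(a) and rescale $\delta$. □

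## D HARDNESS PROOFS

### D.1 The threshold $1/n$

A Label Cover instance consists of a bipartite graph with sides $\mathcal L,\mathcal R$, alphabets $\Sigma,\Sigma'$, and a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. A labeling satisfies an edge if $\pi_f$ sends its left label to its right label. We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

*For every $s>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most an $s$ fraction can be satisfied. The graphs may be taken biregular, with degrees and alphabet sizes bounded in terms of $s$.*

**Construction.** Fix an integer $\lambda\ge2$, to be chosen in terms of $\delta$. Put $s=\lambda^{-4\lambda}$ and $D_k=\lambda^{2k-1}$ for $1\le k\le\lambda$.

A *group* $\gamma$ consists of a right vertex and an ordered tuple $(f_1,\dots,f_D)$ of its incident edges, where $D\in\{D_1,\dots,D_\lambda\}$. Repetitions are allowed. Write $u_i$ for the left endpoint of $f_i$. The number $N$ of groups is linear in $|\mathcal R|$. For each group, create a binary node $(\gamma,\beta)$ for every $\beta\in\Sigma'$.

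The target passes through all groups in a fixed order and visits an independent uniform node in each. Put $\varepsilon=1-|\Sigma'|^{-N}$. A set containing a whole group is hit with probability $1$. Any other set is avoided with probability at least $|\Sigma'|^{-N}$. Thus the harmful sets are exactly those containing a whole group.

There is one source for each $(u,\alpha)\in\mathcal L\times\Sigma$. It visits the single node $(\gamma,\beta)$ with probability

$$\frac{|\mathcal L|}{ND}\,\bigl|\{i:u_i=u,\ \pi_{f_i}(\alpha)=\beta\}\bigr|.$$

These probabilities sum to $1$, because each $u_i$ is uniform in a uniformly chosen group of a given length. Every source pays $1$ for assignment $0$ and zero for assignment $1$.

For a curriculum $\mu$, put $p(u,\alpha)=|\mathcal L|\mu_{(u,\alpha)}$ and $p(u)=\sum_\alpha p(u,\alpha)$. Then $\mathbb E_up(u)=1$. After multiplication by $N$, the cost vector of a group is

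$$\frac1D\sum_{i=1}^Dx^{(i)},\qquad x^{(i)}_\beta=\sum_{\alpha:\,\pi_{f_i}(\alpha)=\beta}p(u_i,\alpha).\tag{9}$$

By (2), $N\Gamma(\mu)$ is the least possible largest load in an $n$-part partition of one of these vectors. Groups have constant size, so $\Gamma(\mu)$ can be computed exactly in polynomial time. The path LP needs only one constraint per group.

**Completeness.** Given a labeling that satisfies all edges, let $\mu$ be uniform on the sources corresponding to its left labels. Every vector (9) is then a standard basis vector. Hence $\Gamma^*\ge1/N$.

**Soundness.** Suppose every labeling satisfies at most an $s$ fraction of the edges, and fix any $\mu$. The $\lambda$ intervals $(D_k/\lambda,\lambda D_k]$ are disjoint. Thus some $D=D_k$ satisfies

$$\mathbb E_u\bigl[p(u)\mathbf 1\{D/\lambda<p(u)\le\lambda D\}\bigr]\le1/\lambda.\tag{10}$$

Choose a uniform group of length $D$. Let $\mathcal E$ be the event that $p(u_i)\le\lambda D$ for every $i$. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-1/\lambda$.

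Put $y^{(i)}=x^{(i)}\mathbf 1\{p(u_i)\le D/\lambda\}$ and $y=D^{-1}\sum_iy^{(i)}$. Define $y'$ in the same way using the interval in (10). On $\mathcal E$, the vector (9) equals $y+y'$. Since $\|x^{(i)}\|_1=p(u_i)$, we have

$$\mathbb E\|y\|_1\le1,\qquad\mathbb E\|y'\|_1\le1/\lambda,\qquad\mathbb E\|y^{(i)}\|_2^2\le D/\lambda.$$

To bound the cross terms, label each left vertex $u$ randomly according to $p(u,\cdot)/p(u)$, using any law if $p(u)=0$. Let $\sigma_f$ be the law of its projected label along an edge $f$. Independently label each right vertex according to the average of $\sigma_f$ over its incident edges.

The expected fraction of satisfied edges is $\mathbb E\langle\sigma_f,\sigma_{f'}\rangle$, where $f,f'$ are independent edges at a uniform right vertex. This is at most $s$. For $i\ne i'$, it follows that

$$\mathbb E\langle y^{(i)},y^{(i')}\rangle\le(D/\lambda)^2s\le1/\lambda.$$

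Adding the diagonal terms gives $\mathbb E\|y\|_2^2\le2/\lambda$, and hence $\mathbb E\|y\|_\infty\le\sqrt{2/\lambda}$.

Assign the nodes of the group one at a time to a part of least $y$-weight. On $\mathcal E$, this shows that

$$N\Gamma(\mu)\le\|y\|_1/n+\|y\|_\infty+\|y'\|_1.$$

The right side is nonnegative for every group. Taking expectations therefore yields

$$N\Gamma(\mu)\le\frac{1/n+\sqrt{2/\lambda}+1/\lambda}{1-1/\lambda}.$$

For large enough $\lambda$, this is less than $1/n+\delta$. Evaluating the output of a $(1/n+\delta)$-approximation would thus distinguish the two Label Cover cases. This proves Theorem 9(a). □

### D.2 No fully polynomial one-step scheme

Take a 3-SAT formula with $m$ variables. Create one node for each of the $2m$ literals, each variable, and each clause. Create one source per literal. It visits a uniformly random node. Assignment $1$ is fatal at the nodes of that literal, its variable, and the clauses containing it. All other outcomes pay $1$.

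Put $p(\ell)=m\mu_\ell$, and multiply all costs by $md$. A node's cost is then the sum of $p(\ell)$ over its associated literals.

Give both literal nodes of variable $i$ target mass $2^{m-i}$. Give every variable node and clause node mass $2^m$. Use the threshold $2^m-1$, and divide the masses and threshold by the total mass to obtain $q$ and $\varepsilon$.

If the formula is satisfiable, let $\mu$ be uniform on the true literals of a satisfying assignment. Only false-literal nodes cost less than $1$, and their total mass equals the threshold. Every harmful set therefore contains a node of cost at least $1$. The scaled margin is at least $1$.

Conversely, put $\zeta=1/(10(m+1)^2)$, and suppose $\mu$ has scaled margin at least $1-\zeta$. Each variable node and clause node is harmful by itself, so it costs at least $1-\zeta$. The variable costs sum to $m$. Each is therefore at most $1+m\zeta$.

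Let $s_i$ be the cost of the cheaper literal of variable $i$. We prove by induction that $s_i\le(m+1)\zeta$. Take both literals of variable $i$ and the cheaper literal of each earlier variable. This set has unnormalized mass $2^m$, so it is harmful. Put the more expensive literal of variable $i$ in one part and all remaining nodes in another. The second part costs at most

$$m(m+1)\zeta+(1+m\zeta)/2<1-\zeta.$$

The first part must then cost at least $1-\zeta$. Hence $s_i\le1+m\zeta-(1-\zeta)=(m+1)\zeta$.

Set the more expensive literal of each variable to true. An unsatisfied clause would cost at most $3(m+1)\zeta<1-\zeta$, which is impossible. A $(1-\zeta)$-approximation therefore yields a satisfying assignment whenever one exists. Since $1/\zeta$ is polynomial in $m$, this proves Theorem 9(b). □
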